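# The Price of Anonymous Departures in Learning-based Admission Control for Erlang–B Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a dispatcher can learn which jobs to admit to a $k$-server loss system when jobs carry features and departures are hidden. At each arrival it sees the job's feature and the total occupancy. Arrivals are Poisson with rate $1\le\lambda\le k$, and the unknown service laws have hazard rate at least $1/2$. Regret over $n$ arrivals is measured against the best fixed admission rule in a given class. For $d$ job types and $n\ge\lambda\max\{\lambda,d\}$, we show that the minimax regret is $\sqrt{d\min\{d,\lambda\}\,n}$, up to powers of $\log n$. The same holds for every countable class of VC dimension $d\ge\lambda$. Observing exact departure times does not change this rate, whereas observing which job departs lowers it to $\sqrt{dn}$. Thus, while $\lambda\le d$, a large system learns essentially no faster in real time than a single server. The lower bound represents the dispatcher's posterior by the zeros of a polynomial that is differentiated at each departure. The upper bound uses an off-policy estimator computed from occupancy counts.

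## 1 INTRODUCTION

Loss systems describe resources that are held for a random time and cannot be queued for, such as circuits, parking spaces and compute slots. An operator can often see requests and read how many units are in use, without being told when a given user leaves. Adler et al. [2022] formulated learning-based admission control for the Erlang–B system under this information structure. Singh et al. [2026] found the optimal constant in its logarithmic regret when all jobs share one unknown exponential service rate.

In that model, hidden departures are a mild handicap. An admitted job supplies the same information however crowded the system is, and the optimal constant tends to its full-observation value as the arrival rate grows.

This conclusion relies on jobs being interchangeable. Admission control is usually about choosing between jobs, using features that predict how long they will stay. A drop in occupancy then says that some job has left, but not which one. A larger system produces more departures, and each is harder to attribute. The dispatcher can also shape its data by draining the system or admitting similar jobs together. We determine the outcome of this trade-off.

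**Contributions:** Under Assumption 1.2 below, and for $n\ge\lambda\max\{\lambda,d\}$, we obtain the following minimax regrets against the best fixed rule, up to powers of $\log n$ (Corollary 3.8).

| Class of admission rules | Occupancy counts, with or without departure times | Departures labelled by job |
|---|---|---|
| All rules on $d$ job types | $\sqrt{d\min\{d,\lambda\}\,n}$ | $\sqrt{dn}$ |
| Any countable class of VC dimension $d\ge\lambda$ | $\sqrt{\lambda dn}$ | $\sqrt{dn}$ |

Anonymity therefore multiplies the number of jobs needed to learn by $\min\{d,\lambda\}$. Section 2 proves the lower bounds, which hold for every adaptive policy and need only exponential service. Section 3 attains them without knowing the arrival rate, the feature distribution or the service laws. Section 4 removes the need to know the horizon.

With $d$ types, the best fixed rule is optimal among all non-anticipating policies when $k=\infty$, and is within $O(k^{-1/2})$ per arrival in the long run otherwise (Proposition 3.9). Our policies enumerate the rule class, so the results concern statistical rather than computational efficiency.

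**Related Work:** Besides the two papers above, learning in queues has been studied with a continuously observed single-class queue [Cohen et al., 2024], and with job features when each service outcome is attributed to its job [Bae et al., 2026]. Inference from unmatched departures or from counts in an uncontrolled single-class queue is treated by Brown [1970] and Goldenshluger [2016]. In bandits with delayed anonymous feedback, the leading regret term is unchanged when the mean delay is known [Pike-Burke et al., 2018]. Here it changes.

The closest statistical results concern learning from label proportions, where the sample complexity grows with the bag size [Busa-Fekete et al., 2023, 2025; Li et al., 2024] and suitably curated bags can be lossless [Chen et al., 2023]. Our estimator adapts the centering idea of that literature and is also related to likelihood-ratio gradient estimation [Glynn, 1990]. Those lower bounds concern independent, disjoint bags. They do not apply to a queue, where the sets of jobs present overlap, are hidden, and are chosen adaptively.

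We borrow policy elimination from Dudík et al. [2011], a greedy design in the spirit of Agarwal et al. [2014], the spanner argument of Bhaskara et al. [2023], and the orthogonality argument of statistical-query lower bounds [Blum et al., 1994]. Real-rooted generating functions of birth–death chains are studied by Liggett and Vandenberg-Rodes [2010]. Monotonicity of critical points in the zeros of a polynomial is classical; see, for example, Galligo et al. [2025]. Our use of these two ideas is to bound the information in a controlled queue.

### 1.1 PROBLEM FORMULATION

The system has $k\in\{1,2,\dots,\infty\}$ servers and no waiting room, and it starts empty.

1. Job $t\ge1$ arrives at time $u_t=T_1+\dots+T_t$, with feature $X_t\in\mathcal X$ and service time $S_t>0$.
2. $N(u)$ is the occupancy at time $u$. We put $N_t=N(u_t-)$ and $I_t=\mathbf 1\{N_t<k\}$.
3. $A_t\in\{0,1\}$, with $A_t\le I_t$, is the admission decision. An admitted job earns $R(X_t)-cS_t$, where $R:\mathcal X\to[0,1]$ and $c\in[0,1]$ are known.
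4. A *rule* $f:\mathcal X\to[0,1]$ admits a job with probability $f(X_t)$ if a server is free. Define $\rho_f=\lambda\mathbb E[f(X)S]$ and $g(f)=\mathbb E[f(X)(R(X)-cS)]$.
5. $B(k,\rho)$ is the Erlang blocking probability, with $B(\infty,\rho)=0$. By Theorem A.2, the long-run reward of $f$ per arrival is $V(f)=(1-B(k,\rho_f))\,g(f)$.
6. $C$ and $\kappa$ are large and small positive universal constants, which may change from line to line. $\tilde O$ and $\tilde\Theta$ hide only universal constants and powers of $\log n$.

A policy chooses $A_t$, possibly at random, from its observations. Under **count** feedback it observes $(T_t,X_t,N_t)$ at each arrival. Under **timed** feedback it also observes every departure time, but not which job left. Under **labelled** feedback it also observes which job left.

**Definition 1.1 (Regret).** *For a class $\mathcal F$ of rules, let $V^*=\sup_{f\in\mathcal F}V(f)$ and*
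$$\mathrm{Reg}(n,\pi)=nV^*-\mathbb E^\pi\sum_{t=1}^nA_t\,(R(X_t)-cS_t).$$
*For given $\lambda,k,\mathcal F$, the minimax regret is $\sup_{R,c}\inf_\pi\sup\mathrm{Reg}(n,\pi)$, where the inner supremum is over laws of $(X,S)$ satisfying (A2) below. For the three kinds of feedback we denote it by $\mathfrak R_n^{\rm count}\ge\mathfrak R_n^{\rm timed}\ge\mathfrak R_n^{\rm label}$.*

**Assumption 1.2.** *The following hold in all results.*

*(A1) The $T_t$ are i.i.d. $\mathrm{Exp}(\lambda)$ with $1\le\lambda\le k$. The pairs $(X_t,S_t)$ are i.i.d. and independent of the arrival times.*

*(A2) $\mathbb P(S>s+u\mid X)\le e^{-u/2}\,\mathbb P(S>s\mid X)$ for all $s,u\ge0$.*

*(A3) $\mathcal F$ contains the rule $f\equiv0$.*

Condition (A2) covers exponential service with any feature-dependent rate of at least $1/2$, and all mixtures of such laws. It gives $\mathbb E[S\mid X]\le2$, so the offered load can be as large as $2k$. No relation between $\mathcal F$ and the service laws is assumed.

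## 2 REGRET LOWER BOUNDS UNDER ANONYMOUS DEPARTURES

We say that $\mathcal F$ *shatters* $d$ points if its restriction to them contains $\{0,1\}^d$.

**Theorem 2.1 (Lower bound for every rich class).** *Suppose Assumption 1.2 holds and $\mathcal F$ shatters $d$ points. For every $n\ge1$,*
$$\mathfrak R_n^{\rm timed}\ge\kappa\,n\min\left\{1,\sqrt{\frac{d\min\{d,\lambda\}}{n+\lambda\log(6\lambda)}}\right\},\qquad \mathfrak R_n^{\rm label}\ge\kappa\min\{n,\sqrt{dn}\}.$$

**Theorem 2.2 (Lower bound for uncorrelated rules).** *Suppose Assumption 1.2 holds. Let $\sigma_1,\dots,\sigma_M:\mathcal X\to\{\pm1\}$ have mean zero and be pairwise uncorrelated under some law of $X$, and let $\mathcal F$ contain the rules $\mathbf 1\{\sigma_i=1\}$. If $M\ge2^{24}\lambda$ and $n\ge\lambda^2\log M$, then*
$$\mathfrak R_n^{\rm timed}\ge\kappa\sqrt{\lambda n\log(M/\lambda)}.$$

These bounds separate three regimes.

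1. **Many types ($d\ge\lambda$).** After elapsed time $u=n/\lambda\ge d$, the regret per arrival is at least of order $\sqrt{d/u}$. Neither $\lambda$ nor $k$ appears in this expression.
2. **Few types ($d\le\lambda$).** For $n\ge\lambda^2$ the bound is of order $d\sqrt n$, as in a linear bandit. Many jobs of each type are present at once, so the count measures the total load of the rule in use accurately.
3. **Feature selection.** Suppose one of $M$ independent fair binary features predicts long jobs. The class has VC dimension $O(\log M)$, yet Theorem 2.2 imposes the full factor $\sqrt\lambda$ once $M$ is a large multiple of $\lambda$.

Both proofs use the following instances. Take $R\equiv1$, $c=1$ and $0<\epsilon\le1/20$, and set
$$a=1-\epsilon,\qquad b=1+\epsilon,\qquad\delta=\frac1a-\frac1b,\qquad\mathcal T=\frac n\lambda+\log(6\lambda).$$
For $\sigma:\mathcal X\to\{\pm1\}$, a job with feature $x$ has exponential service with mean $1-\epsilon\sigma(x)$. Its expected reward is $\epsilon\sigma(x)$. Call the job *fast* if $\sigma(x)=1$.

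Fix a policy. Let $\mathbb P_\sigma$ be the law of the timed history up to $u_n$. Let $\alpha_u(x)$ be the probability that the policy would admit a job with feature $x$ arriving at time $u$. This is the same function of the history in every instance.

**Proof Strategy:** The departure intensity seen by the dispatcher depends on its posterior about which jobs remain. Lemma 2.3 encodes that posterior in $N(u)$ real numbers. Lemma 2.4 shows that each departure contracts the distance between the encodings for two instances. A drift argument (Lemma 2.5) then bounds the total information in terms of elapsed time, however many jobs are admitted.

*Proof of Theorem 2.1.* Let $X$ be uniform on the shattered points, identified with $\{1,\dots,d\}$. Write $\sigma^j$ for $\sigma$ with coordinate $j$ reversed. Choose
$$\epsilon^2=\min\left\{\frac1{400},\ \frac{d}{800(1+\lambda/d)\mathcal T}\right\}.$$
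By Lemma 2.6, $\sum_jD_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le d/8$ for every $\sigma$.

The policy's expected reward is $\epsilon\sum_j\sigma_j\mathbb E_\sigma[d^{-1}\sum_t\alpha_{u_t}(j)]$, and each bracket lies in $[0,n/d]$. Average over uniform $\sigma$, pairing $\sigma$ with $\sigma^j$ in the $j$th term. By Pinsker's and Jensen's inequalities, the average reward is at most
$$\frac{\epsilon n}{2d}\sum_j\operatorname{avg}_\sigma\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\le\frac{\epsilon n}2\sqrt{\frac1{2d}\cdot\frac d8}=\frac{\epsilon n}8 .$$

The rule admitting exactly the fast types has load at most $\lambda\le k$, so its blocking probability is at most $1/2$ (Theorem A.3). Its value, averaged over $\sigma$, is at least $\epsilon/4$. Hence some instance has regret at least $\epsilon n/8$. The first bound follows because $d\lambda/(d+\lambda)\ge\min\{d,\lambda\}/2$.

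For labelled feedback, reveal all $n$ service times. The divergence between exponential laws with means $a$ and $b$ is at most $3\epsilon^2$ in either direction. The sum of the $d$ divergences is therefore at most $3\epsilon^2n$. Repeat the argument with $\epsilon^2=\min\{1/400,\,d/(24n)\}$. □

*Proof of Theorem 2.2.* Write $\mathbb P_i=\mathbb P_{\sigma_i}$ and $\langle h,h'\rangle=\mathbb E[h(X)h'(X)]$. Let $\mathbb P_0$ be the instance in which all means equal $1$, so that its departure intensity is $N$. Let $\mathcal L_i(u)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ at time $u$, and put
$$\Gamma=\frac{M}{256\lambda}\ge2^{16},\qquad\tau_i=u_n\wedge\inf\{u:\mathcal L_i(u)>\Gamma\}.$$

*Step 1: information before $\tau_i$.* Let $z_1,\dots,z_N$ be the numbers of Lemma 2.3 for $\sigma_i$, and set $Z_i=\epsilon^{-1}\sum_r(1-z_r)$. Differentiation multiplies the sum of the zeros of a degree-$N$ polynomial by $1-1/N$. Also $|\dot z_r|\le2\epsilon^2$. So $Z_i$ satisfies the hypotheses of Lemma 2.5 with $w=\sigma_i$ and $\gamma=2\epsilon$.

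Since $1/z=1+(1-z)+(1-z)^2/z$, we have $|\Lambda^{\sigma_i}-N|\le\epsilon|Z_i|+\epsilon^2N/a$. Let $D_i$ be the divergence of $\mathbb P_i$ from $\mathbb P_0$ on histories stopped at $\tau_i$. Theorem A.1, Lemma 2.5 and $\mathbb E_i\int_0^{u_n} N\,du\le bn$ give
$$D_i\le C\epsilon^2\left(\mathcal T+\mathbb E_i\int_0^{\tau_i}\frac{\lambda^2\langle\alpha_u,\sigma_i\rangle^2}{N+1}\,du\right)+C\epsilon^4n .$$

Before $\tau_i$ we have $\mathcal L_i\le\Gamma$, so we may change measure to $\mathbb P_0$ at the cost of a factor $\Gamma$. Bessel's inequality gives $\sum_i\langle\alpha_u,\sigma_i\rangle^2\le\langle\alpha_u,1\rangle$. By (2), the average over $i$ of the expectation above is at most $1.1\,\mathcal T\,\Gamma\lambda/M\le\mathcal T$. Moreover $\mathcal T\le2n/\lambda$.

Choose $\epsilon^2=\kappa\lambda(\log\Gamma)/n$. As $n\ge\lambda^2\log M$, a small enough $\kappa$ ensures $\epsilon\le1/20$ and
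$$\operatorname{avg}_iD_i\le C(\kappa+\kappa^2)\log\Gamma\le\tfrac1{16}\log\Gamma .$$

*Step 2: reward.* Ville's inequality gives $\mathbb P_0(\tau_i<u_n)\le1/\Gamma$. By data processing, $\mathbb P_i(\tau_i<u_n)\log\Gamma\le D_i+\log2$. Thus $\operatorname{avg}_i\mathbb P_i(\tau_i<u_n)\le1/8$. For each $t$, the same change of measure gives
$$\operatorname{avg}_i\mathbb E_i\big[\mathbf 1\{\mathcal L_i(u_t-)\le\Gamma\}\langle\alpha_{u_t},\sigma_i\rangle^2\big]\le\Gamma/M\le1/256 .$$
The event $\mathcal L_i(u_t-)>\Gamma$ implies $\tau_i<u_n$. The reward $\epsilon\sum_t\mathbb E_i\langle\alpha_{u_t},\sigma_i\rangle$ therefore averages at most $\epsilon n(1/16+1/8)$.

Under $\mathbb P_i$, the rule $\mathbf 1\{\sigma_i=1\}$ has value at least $\epsilon/4$. So some instance has regret at least $\epsilon n/16$. Finally, $\log\Gamma\ge\frac23\log(M/\lambda)$. □

### SUPPORTING TECHNICAL LEMMAS

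The following four lemmas are proved in Appendix B.

**Lemma 2.3 (Representation by zeros).** *Under $\mathbb P_\sigma$, the departure intensity given the timed history is $\Lambda^\sigma=\sum_{r=1}^{N}1/z_r$. The numbers $z_1\le\dots\le z_N$ lie in $[a,b]$ and evolve as follows.*

1. *Admitting a job with feature $x$ inserts the number $1-\epsilon\sigma(x)$.*
2. *A departure replaces the list by the zeros of the derivative of $\prod_r(z-z_r)$.*
3. *Between these events, $\dot z_r=(z_r-a)(b-z_r)/(ab)$.*

**Lemma 2.4 (Contraction).** *For a sorted vector $\mathbf z\in\mathbb R^N$, let $\partial\mathbf z\in\mathbb R^{N-1}$ be the sorted zeros of the derivative of $\prod_r(z-z_r)$. Then $\|\partial\mathbf z-\partial\mathbf z'\|_1\le(1-1/N)\|\mathbf z-\mathbf z'\|_1$.*

**Lemma 2.5 (Drift bound).** *Let $Z$ be a vector-valued process determined by the timed history, with $Z(0)=0$. Suppose that:*

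- *admitting a job with feature $x$ adds $w(x)$ to $Z$, where $\|w(x)\|_2\le1$;*
- *a departure from occupancy $N$ multiplies $Z$ by $1-1/N$;*
- *between these events, $\|\dot Z\|_2\le\delta\|Z\|_2+\gamma N$.*

*Put $\bar\alpha_u=\lambda\int\alpha_u\,d\mathbb P_X$ and $\bar w_u=\lambda\int\alpha_uw\,d\mathbb P_X$, and read $0/0$ as $0$. Under any $\mathbb P_\sigma$ and under $\mathbb P_0$, every stopping time $\tau\le u_n$ satisfies*
$$\mathbb E\int_0^\tau\frac{\|Z\|_2^2}{N}\,du\le3\mathcal T+16\,\mathbb E\int_0^\tau\frac{\|\bar w_u\|_2^2}{N+1}\,du+17\gamma^2n,\tag{1}$$
$$\mathbb E\int_0^{u_n}\frac{\bar\alpha_u}{N+1}\,du\le1.1\,\mathcal T.\tag{2}$$

**Lemma 2.6 (Total information).** *If $X$ is uniform on $d$ types, then for every policy and every $\sigma$,*
$$\sum_{j=1}^dD_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le100\,\epsilon^2\,(1+\lambda/d)\,\mathcal T .$$

Lemma 2.6 plays the role of the divergence decomposition of Singh et al. [2026, Lemma 2.3]. There, information is proportional to the number of admissions. Here, for $d\ge\lambda$, it is $O(\epsilon^2\mathcal T)$, which is essentially $\epsilon^2$ times the elapsed time.

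## 3 FIXED HORIZON ACHIEVABILITY

We first take $\mathcal F$ finite, and put $L=\log n$ and $\ell=\log(n|\mathcal F|)$. Regret never exceeds $3n$. We may therefore assume that $n$ exceeds a universal constant and that $\lambda\le n$, since otherwise the bounds below are trivial. For use in Section 4, we allow the system to start with up to $n$ previously admitted jobs.

The only hard part of estimating $V(f)$ is the load $\rho_f$. Our policies share one elimination scheme and differ in how they estimate loads.

**Definition 3.1 (Elimination policy $\pi^{\rm elim}$).** *Reject the first $\lceil CL\rceil$ arrivals. Let $\bar\lambda$ be twice their empirical arrival rate, and set $H=\lceil30\bar\lambda L\rceil$ and $\mathcal F_0=\mathcal F$. In phase $s=0,1,\dots$:*

1. *Run an evaluation routine, which returns an estimate $\hat\rho_f$ for each $f\in\mathcal F_s$. Replace negative estimates by $0$.*
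2. *Let $\hat R_f$ and $\bar T$ be the phase averages of $f(X_t)R(X_t)$ and $T_t$. Set $\hat V(f)=(1-B(k,\hat\rho_f))(\hat R_f-c\hat\rho_f\bar T)$.*
3. *Keep $\mathcal F_{s+1}=\{f\in\mathcal F_s:\hat V(f)\ge\max_{\mathcal F_s}\hat V-2^{1-s}\}$.*

With probability at least $1-1/n$ we have $\lambda\le\bar\lambda\le4\lambda$. The complement contributes at most $3$ to the regret, so we condition on this event from now on.

**Lemma 3.2 (From evaluation to regret).** *Suppose that in each phase $s$ the routine has the following properties.*

1. *Its length is fixed when the phase starts and lies between $C4^s\ell$ and $K4^s+K'$ arrivals.*
2. *It consists of at most $G$ stretches, also fixed when the phase starts. Each runs one rule $\eta+(1-\eta)\bar f$, where $0\le\eta\le2^{-s}$ and $\bar f$ is a convex combination of rules in $\mathcal F_s$.*
3. *The probability that it finishes within the horizon with $\max_{f\in\mathcal F_s}|\hat\rho_f-\rho_f|>\lambda2^{-s}/7$ is at most $C/n^2$.*

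*Then $\mathrm{Reg}(n',\pi^{\rm elim})\le C(\sqrt{Kn}+K'+G\lambda L^2)$ for every $n'\le n$.*

The proof is in Appendix C.2.

### 3.1 CASE 1: GENERAL RULE CLASSES

**Theorem 3.3 (Regret from counts).** *Suppose Assumption 1.2 holds and $n\ge2$. There is a policy with count feedback, using neither $\lambda$ nor the law of $(X,S)$, such that:*

1. *if $\mathcal F$ is finite, $\mathrm{Reg}(n,\pi)\le C\log^4n\,\sqrt{\lambda n\log(n|\mathcal F|)}$;*
2. *if $\mathcal F$ is a countable class of $\{0,1\}$-valued rules with VC dimension $d\ge1$, $\mathrm{Reg}(n,\pi)=\tilde O(\sqrt{\lambda dn})$.*

**Proof Strategy:** In each phase we run a mixture $p$ of the surviving rules. By chance, some blocks of arrivals contain more of the jobs favored by $f$ than others do. The covariance between this excess and the subsequent occupancy reveals $\rho_f$. Blocking distorts that covariance, because a long job displaces later ones. Subtracting $\rho_pI_t$ from the occupancy removes the distortion.

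**Supporting Technical Lemmas**

To run a rule $p$, draw $\chi_t\sim\mathrm{Bernoulli}(p(X_t))$ at every arrival and set $A_t=\chi_tI_t$. A *batch* of size $m=2JH$ runs $p$ for $H$ unrecorded arrivals, then for $m$ recorded arrivals, and then for one more arrival to read the last count.

Split the recorded arrivals into consecutive blocks $\mathcal B_1,\dots,\mathcal B_J$ of length $2H$, and let $\mathcal B'_j$ be the first half of $\mathcal B_j$. Given a rule $f$, let $\omega_t=\chi_tf(X_t)/p(X_t)$, with average $\bar\omega$ over the recorded arrivals. Define
$$\tilde\rho=\frac{\sum_tN_{t+1}}{\sum_tI_t},\qquad
\tilde\rho_f=\bar\omega\tilde\rho+\frac{\sum_j\Big(\sum_{t\in\mathcal B'_j}(\omega_t-\bar\omega)\Big)\Big(\sum_{t\in\mathcal B_j}(N_{t+1}-\tilde\rho I_t)\Big)}{\sum_j\sum_{t\in\mathcal B'_j}I_t},\tag{3}$$
where a ratio with zero denominator is $0$.

**Lemma 3.4 (Evaluation from counts).** *Let $CH\le m\le n$. Conditionally on the past of the batch, each of the following has probability at least $3/4$.*

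*(a) At least $m/12$ recorded arrivals find a free server, and $|\tilde\rho-\rho_p|\le C\lambda/\sqrt m$.*

*(b) For a given rule $f$, and provided $p\ge1/n$,*
$$|\tilde\rho_f-\rho_f|\le C\lambda L^3\sqrt{vH/m},\qquad v=\max\{1,\mathbb E[f(X)/p(X)]\}.$$

**Lemma 3.5 (Design).** *Let $q=2^s\ge2$. From the first $\lceil16q^2\ell\rceil$ features one can select $f_1,\dots,f_{q-1}\in\mathcal F_s$ with the following property. With probability at least $1-n^{-2}$, the rule $p=(1+f_1+\dots+f_{q-1})/q$ satisfies $\mathbb E[f(X)/p(X)]\le8\log q$ for all $f\in\mathcal F_s$.*

These are proved in Appendices C.3 and C.4.

*Proof of Theorem 3.3.* In phase $0$ run $p\equiv1$. In phase $s\ge1$ run the rule of Lemma 3.5; the earlier phases supply enough features. In either case $v\le CL$ for all surviving rules, except with probability $n^{-2}$.

Use $\lceil C\ell\rceil$ batches of size $m=2H\lceil CL^74^s\rceil$, and let $\hat\rho_f$ be the median of their estimates $\tilde\rho_f$. By Lemma 3.4(b), each batch errs by more than $\lambda2^{-s}/7$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the median does so with probability at most $1/(n^2|\mathcal F|)$. Lemma 3.2 applies with $K=C\lambda L^8\ell$, $K'=0$ and $G=1$. Since $\lambda\le n$, this proves part 1.

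For part 2, assume $d\le n$, as the claim is otherwise trivial. Reject the first $n_0=\lceil\sqrt{dn}\rceil$ arrivals. Keep one rule for each labelling of their features realized by $\mathcal F$, including the zero rule. By Theorem A.5, the resulting class has logarithmic size $O(dL)$. With probability at least $1-1/n$, it approximates every rule within $CdL/n_0$ in $L^1(\mathbb P_X)$. By Lemma C.2(a), this reduction costs $O(n_0+ndL/n_0)=\tilde O(\sqrt{dn})$. Apply part 1 to the finite class. □

### 3.2 CASE 2: FEW JOB TYPES

When $d\le\lambda$, it is better to measure the total loads of a few rules and infer the others by linearity.

**Theorem 3.6 (Regret with $d$ types).** *Suppose Assumption 1.2 holds, $n\ge2$, $\mathcal X=\{1,\dots,d\}$ and $\mathcal F=[0,1]^d$. There is a policy with count feedback, using neither $\lambda$ nor the law of $(X,S)$, with*
$$\mathrm{Reg}(n,\pi)\le C\big(d\sqrt{n\log n}+d\lambda\log^2n\big).$$

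*Proof.* Assume $d\le n$. Replace $\mathcal F$ by the grid $\{0,1/n,\dots,1\}^d$. This costs at most $6$ by Lemma C.2(a), and gives $\ell\le CdL$.

Let $d'$ be the dimension of the span of $\mathcal F_s$. If $d'=0$, reject all further arrivals. Otherwise, work in that span and choose $f_1,\dots,f_{2d'}\in\mathcal F_s$, with repetition allowed, to maximize the determinant of $\Sigma=\sum_if_if_i^\top$.

The numbers $f_i^\top\Sigma^{-1}f_i$ sum to $d'$, so one of them is at most $1/2$. Replacing that $f_i$ by any $f\in\mathcal F_s$ multiplies the determinant by
$$(1-f_i^\top\Sigma^{-1}f_i)(1+f^\top\Sigma^{-1}f)+(f_i^\top\Sigma^{-1}f)^2 .$$
This factor is at most $1$, so $f^\top\Sigma^{-1}f\le1$. Hence $f=\sum_i\beta_if_i$ with $\beta_i=f_i^\top\Sigma^{-1}f$ and $\|\beta\|_2\le1$.

Run each $f_i$ for $\lceil CL\rceil$ batches of size of order $C(d4^s+H)$, and take the median $\hat\rho_i$ of the estimates $\tilde\rho$. By Lemma 3.4(a), with probability at least $1-n^{-2}$ all these medians have error at most $\lambda2^{-s}/(7\sqrt{2d})$. Since $\rho_f$ is linear in $f$, the estimate $\hat\rho_f=\sum_i\beta_i\hat\rho_i$ has error at most $\lambda2^{-s}/7$. Apply Lemma 3.2 with $K=Cd^2L$, $K'=Cd\lambda L^2$ and $G=2d$. □

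### 3.3 CASE 3: LABELLED DEPARTURES

**Proposition 3.7.** *Under Assumption 1.2 and labelled feedback, regret $\tilde O(\sqrt{dn}+\lambda)$ is achievable for $d$ types and for every countable class of VC dimension $d\ge1$.*

*Proof.* Reduce to a finite class with $\ell\le CdL$, as above. In phase $s$, run the rule $p$ of Case 1 for $\lceil CL\rceil$ batches of size $m$ of order $C(L\ell4^s+H)$, followed by $H$ further arrivals. Except with probability $Cn^{-2}$, at least $m/12$ arrivals in the batches find a free server (Lemma 3.4(a)), and all jobs admitted in the batches leave before the phase ends (by (A2)).

Since $I_t$ is determined by the past, the triples $(X_t,\chi_t,S_t)$ of successive arrivals with $I_t=1$ are i.i.d. For these arrivals $\omega_tS_t$ is observed. It has mean $\rho_f/\lambda$ and second moment at most $8v\le CL$.

Take a median of $\lceil C\ell\rceil$ means of the first $\lceil m/12\rceil$ such values. With probability at least $1-n^{-2}$, it estimates every $\rho_f/\lambda$ within $C\sqrt{L\ell/m}\le2^{-s}/30$. Dividing by $\bar T$, and applying Bernstein's inequality to $\bar T$, gives the accuracy required in Lemma 3.2. That lemma applies with $K=CL^2\ell$, $K'=C\lambda L^2$ and $G=1$. □

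### 3.4 THE MINIMAX RATES

**Corollary 3.8 (Price of anonymity).** *Suppose Assumption 1.2 holds. Let $\mathcal F$ be either the class of all rules on $d$ types, or a countable class of $\{0,1\}$-valued rules with VC dimension $d\ge\lambda$. For $n\ge\max\{2,\lambda^2,\lambda d\}$,*
$$\mathfrak R_n^{\rm count},\ \mathfrak R_n^{\rm timed}=\tilde\Theta\big(\sqrt{d\min\{d,\lambda\}\,n}\big),\qquad\mathfrak R_n^{\rm label}=\tilde\Theta\big(\sqrt{dn}\big).$$

*Proof.* In this range, $\lambda\log(6\lambda)\le2n$, $d\min\{d,\lambda\}\le n$ and $\lambda\le\sqrt n$. The lower bounds follow from Theorem 2.1. For $d\ge\lambda$, the count upper bound is Theorem 3.3, applied to the grid in the case of $d$ types. For $d<\lambda$ it is Theorem 3.6. The labelled upper bound is Proposition 3.7. □

The next result compares our benchmark with the unrestricted optimum.

**Proposition 3.9.** *Suppose Assumption 1.2 holds and $\mathcal F=[0,1]^d$. Consider any policy, even one that knows the model, for which $A_t$ and the arrival times are jointly independent of $S_t$ given $X_t$. Its expected reward is at most $nV^*$ if $k=\infty$. Otherwise it is at most*
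$$nV^*+nB(k,\min\{k,\lambda\mathbb ES\})+2\lambda\le nV^*+Cn/\sqrt k+2\lambda .$$

*Proof.* Let $\bar f(x)=n^{-1}\sum_t\mathbb P(A_t=1\mid X_t=x)$. The expected reward is $ng(\bar f)$, which settles the case $k=\infty$.

For finite $k$, the expected admitted work is $n\rho_{\bar f}/\lambda$. At most $ku_n$ work is done by time $u_n$, and by (A2) the expected remainder is at most $2k$. So $f=\bar f/(1+2\lambda/n)$ has $\rho_f\le\min\{k,\lambda\mathbb ES\}$. Since $g\le1$,
$$ng(\bar f)=(n+2\lambda)g(f)\le nV(f)+nB(k,\rho_f)+2\lambda .$$
Theorem A.3 completes the proof. □

## 4 ANYTIME ACHIEVABILITY

**Proposition 4.1.** *Under the hypotheses of Theorem 3.3, Theorem 3.6 or Proposition 3.7, there is a policy that does not know the horizon and satisfies the corresponding bound for all $n\ge2$, up to a factor $C\log n$.*

*Proof.* In epoch $j=0,1,\dots$, run the fixed-horizon policy with horizon $2^j$. Fewer than $2^j$ jobs have arrived before this epoch, so Section 3 applies without emptying the system. Lemma 3.2 also covers an unfinished epoch. By arrival $n$, at most $1+\log_2n$ epochs have begun, each with horizon at most $n$. Sum their bounds. □

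## 5 CONCLUSION AND FUTURE WORK

When jobs differ, the main cost of hidden departures comes from not knowing which job left. In the range of Corollary 3.8, exact departure times improve the minimax regret by at most logarithmic factors, while job identities improve it by $\sqrt{\min\{d,\lambda\}}$, again up to logarithmic factors.

Three questions remain open. The first is whether the same rates hold, at finite $k$ and arbitrarily long horizons, against the best history-dependent policy with the same observations. The second is whether the hazard condition can be replaced by a tail condition. The third is whether the rates can be attained efficiently with an optimization oracle for $\mathcal F$.

## A STANDARD RESULTS

**Theorem A.1 (Point-process divergence)** [from the likelihood formula in Brémaud, 1981, Chapter VI]. *Suppose two laws of a history with boundedly many events differ only in their departure intensities $\Lambda$ and $\Lambda'$. Suppose these are bounded and within a constant factor of each other. Up to a stopping time $\tau$ of finite mean, the divergence of the first law from the second is*
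$$\mathbb E\int_0^\tau\Big(\Lambda\log\frac\Lambda{\Lambda'}-\Lambda+\Lambda'\Big)du\le\mathbb E\int_0^\tau\frac{(\Lambda-\Lambda')^2}{\Lambda'}\,du .$$

**Theorem A.2 (Insensitivity)** [Sevast'yanov, 1957; Takács, 1969]. *In a stationary $M/G/k/k$ system with offered load $\rho$, $\mathbb P(N=j)\propto\rho^j/j!$ for $0\le j\le k$. Given $N$, the residual service times are i.i.d. with density proportional to the service-time survival function. Poisson arrivals see this law.*

**Theorem A.3 (Erlang formula).** *For finite $k\ge1$,*
$$\frac1{1-B(k,\rho)}=1+\frac{\rho B(k-1,\rho)}k ,$$
*so $B(k,\rho)\le\rho/(k+\rho)$. Both $B(k,\rho)$ and $\rho(1-B(k,\rho))$ are nondecreasing in $\rho$, and $B(k,k)\le Ck^{-1/2}$. For every $k\ge0$, the function $\rho\mapsto\rho B(k,\rho)$ is convex* [Krishnan, 1990].

**Theorem A.4 (Burkholder's inequality)** [Hall and Heyde, 1980, Chapter 2]. *For martingale differences $D_t$ and $q\ge2$, $\|\sum_tD_t\|_q\le Cq\,(\sum_t\|D_t\|_q^2)^{1/2}$.*

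**Theorem A.5 (VC nets)** [Blumer et al., 1989]. *Let a countable class have VC dimension $d\ge1$, and draw $n_0$ i.i.d. points, where $d\le n_0\le n$ and $n\ge2$. The class induces at most $(n_0+1)^d$ labellings. With probability at least $1-1/n$, any two members that agree on the sample differ on a set of probability at most $Cd\log(n)/n_0$.*

## B PROOFS OF RESULTS USED IN SECTION 2

### B.1 PROOF OF LEMMA 2.3

Let $F$ be the number of fast jobs present, and define
$$P(z)=\mathbb E_\sigma\big[(1-z/a)^F(1-z/b)^{N-F}\,\big|\,\text{timed history}\big].$$
Then $P(0)=1$ and $\Lambda^\sigma=-P'(0)$. We show by induction over events that $P(z)=\prod_r(1-z/z_r)$, with the $z_r$ evolving as stated. This holds for the empty system.

Given the observed past, arrival times, new features and decisions carry no information about $F$. An admission therefore multiplies $P$ by $1-z/a$ or $1-z/b$, according to the job's mean.

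At a departure, a state with $F$ fast jobs loses a fast job at rate $F/a$ and a slow job at rate $(N-F)/b$. By Bayes' rule, the new polynomial is proportional to the pre-departure expectation of
$$\frac Fa(1-z/a)^{F-1}(1-z/b)^{N-F}+\frac{N-F}b(1-z/a)^F(1-z/b)^{N-F-1}.$$
That expectation is $-P'(z)$. Its zeros lie in $[a,b]$ by Rolle's theorem.

Between events, write $1/z_r=\theta_r/a+(1-\theta_r)/b$ with $\theta_r\in[0,1]$. Then
$$1-z/z_r=\theta_r(1-z/a)+(1-\theta_r)(1-z/b).$$
The polynomials $(1-z/a)^j(1-z/b)^{N-j}$, $0\le j\le N$, are linearly independent. So the posterior law of $F$ is that of a sum of independent Bernoulli$(\theta_r)$ variables.

Seeing no departure for a time $s$ reweights this law by $e^{-\delta sF}$, which tilts each summand separately. Hence $\dot\theta_r=-\delta\theta_r(1-\theta_r)$. Equivalently, $\frac d{du}(1/z_r)=-(1/z_r-1/b)(1/a-1/z_r)$, which is the stated equation. □

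### B.2 PROOF OF LEMMA 2.4

Suppose first that the coordinates of $\mathbf z$ are distinct. Each critical point $\zeta$ solves $\sum_r(\zeta-z_r)^{-1}=0$, so
$$\frac{\partial\zeta}{\partial z_r}=\frac{(\zeta-z_r)^{-2}}{\sum_l(\zeta-z_l)^{-2}}\ge0 .$$
The critical points sum to $(1-1/N)\sum_rz_r$. The Jacobian of $\mathbf z\mapsto\partial\mathbf z$ therefore has nonnegative entries and column sums $1-1/N$, which is its $\ell_1$ operator norm. Strictly increasing vectors form a convex set. Integrating along a segment proves the claim for such vectors, and continuity of the zeros gives the general case. □

### B.3 PROOF OF LEMMA 2.5

In each instance, the departure intensity satisfies $N/b\le\Lambda\le N/a$.

To prove (2), let $h(N)=\sum_{i=1}^N1/i\le\log(2N+1)$. This increases by $1/(N+1)$ at rate $\bar\alpha_u$ and decreases by $1/N$ at rate $\Lambda$. Therefore
$$\mathbb E\int_0^{u_n}\frac{\bar\alpha_u}{N+1}\,du\le\mathbb E\,h(N(u_n))+\frac n{a\lambda}.$$
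Comparison with an infinite-server system that admits every job gives $\mathbb EN(u_n)\le1+\lambda b$. By Jensen's inequality, $\mathbb E\,h(N(u_n))\le\log(6\lambda)$. This proves (2).

To prove (1), note that $Z=0$ whenever $N=0$, and let $Q=\|Z\|_2^2/N$. Its drift has three parts.

- Between events, $\dot Q\le2\delta Q+2\gamma\|Z\|_2\le(2\delta+\frac18)Q+8\gamma^2N$.
- A departure multiplies $Q$ by $1-1/N$, so departures contribute at most $-Q/b$.
- Admissions contribute at most
$$\frac{2Z^\top\bar w_u+\bar\alpha_u}{N+1}\le\frac Q8+\frac{8\|\bar w_u\|_2^2+\bar\alpha_u}{N+1}.$$

For $\epsilon\le1/20$ we have $1/b-2\delta-1/4\ge1/2$. The total drift is thus at most
$$-\frac Q2+\frac{8\|\bar w_u\|_2^2+\bar\alpha_u}{N+1}+8\gamma^2N .$$
Before $u_n$ there are at most $2n$ events, so $Q$ is bounded on bounded time intervals. Apply Dynkin's formula at $\tau\wedge u$, use $Q\ge0=Q(0)$, and let $u\to\infty$. Combining the result with (2) and $\mathbb E\int_0^{u_n}N\,du\le bn$ gives (1). □

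### B.4 PROOF OF LEMMA 2.6

Let $Z\in\mathbb R^d$ gain the unit vector $e_j$ at each admission of type $j$, be multiplied by $1-1/N$ at departures, and satisfy $\dot Z=\delta Z$ otherwise. Fix a history, and let $\mathbf z$ and $\mathbf z^j$ be the lists of Lemma 2.3 for $\sigma$ and $\sigma^j$. We claim that
$$\|\mathbf z-\mathbf z^j\|_1\le2\epsilon Z_j .$$

The sorted matching minimizes $\ell_1$ distance. An admission of type $j$ therefore increases the distance by at most $b-a=2\epsilon$, and other admissions do not increase it. Departures contract it by Lemma 2.4. Between events, the flow preserves order and its vector field is $\delta$-Lipschitz on $[a,b]$. The claim follows.

Consequently $|\Lambda^\sigma-\Lambda^{\sigma^j}|\le2\epsilon Z_j/a^2$, while $\Lambda^{\sigma^j}\ge N/b$. By Theorem A.1,
$$\sum_jD_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le\frac{4b\epsilon^2}{a^4}\,\mathbb E_\sigma\int_0^{u_n}\frac{\|Z\|_2^2}N\,du .$$
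Apply Lemma 2.5 with $\gamma=0$. The coordinates of $\bar w_u$ lie in $[0,\lambda/d]$ and sum to $\bar\alpha_u$, so $\|\bar w_u\|_2^2\le\bar\alpha_u\lambda/d$. The expectation is therefore at most $18(1+\lambda/d)\mathcal T$. Finally, $4b/a^4\le5.2$. □

## C PROOFS OF RESULTS USED IN SECTION 3

### C.1 SUPPORTING TECHNICAL LEMMAS

By (A2), $e^{s/2}\mathbb P(S>s\mid X)$ is the survival function of a variable $S'\in(0,\infty]$. We may thus write $S=\min\{E,S'\}$, where $E\sim\mathrm{Exp}(1/2)$ is independent of $(X,S')$. The *state* is the list of remaining $S'$-times of the jobs in service. Under a fixed rule, the state at arrival epochs is a Markov chain.

**Lemma C.1 (Forgetting).** *Suppose two systems run the same rule and, at some arrival epoch, their states differ on at most $j$ servers. They can be coupled so that, $h$ arrivals later, the expected number of servers on which they differ is at most $je^{-h/(3\lambda)}$.*

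*Proof.* Use the same arrivals, features, coins and $S'$-times in both systems. Realize the variables $E$ by a rate-$1/2$ Poisson clock at each server, shared by the two systems, which empties that server when it rings.

Send a new job to a server that is idle in both systems, if there is one. Otherwise, any server idle in either system already differs between them. So the set of differing servers never grows. A server leaves that set, at the latest, when its clock rings. A given clock stays silent over $h$ inter-arrival times with probability $(1+1/(2\lambda))^{-h}\le e^{-h/(3\lambda)}$. □

Our choice of $H$ gives $e^{-H/(3\lambda)}\le n^{-10}$. The system holds at most $2n$ jobs, and a stationary copy holds $O(\lambda)=O(n)$ jobs on average. Two consequences follow.

- After $H$ arrivals under a fixed rule, the state is within $Cn^{-9}$ of stationarity in total variation, whatever the past.
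- Running $p$ for $m\le n$ arrivals earns at least $mV(p)-CH$ in conditional expectation, because arrival $t$ earns $\mathbb P(I_t=1)\,g(p)$.

**Lemma C.2 (Properties of the value).** *Call $f$ $\Delta$-optimal if $V(f)\ge V^*-\Delta$.*

*(a) We have $0\le\partial_\rho B(k,\rho)\le1/\lambda$, $1-B(k,\rho_f)\ge1/3$, and $|V(f)-V(f')|\le6\,\mathbb E|f(X)-f'(X)|$.*

*(b) A convex combination of $\Delta$-optimal rules is $3\Delta$-optimal.*

*Proof.* Let $\psi=1/(1-B(k,\cdot))$. By Theorem A.3, $\psi$ is convex, $\psi(0)=1$, and $0\le\psi'\le1/k\le1/\lambda$. Since $\rho_f\le2\lambda$, we get $1\le\psi(\rho_f)\le3$. Part (a) follows from these facts together with $|g|\le2$, $|g(f)-g(f')|\le2\mathbb E|f-f'|$ and $|\rho_f-\rho_{f'}|\le2\lambda\mathbb E|f-f'|$.

For (b), let $\bar f=\sum_iw_if_i$. Then $g(\bar f)\ge(V^*-\Delta)\sum_iw_i\psi(\rho_{f_i})$. If $V^*\ge\Delta$, convexity gives $V(\bar f)\ge V^*-\Delta$. Otherwise $V(\bar f)\ge3(V^*-\Delta)\ge V^*-3\Delta$, because $V^*\ge0$ by (A3). □

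### C.2 PROOF OF LEMMA 3.2

Put $e_s=2^{-s}/7$. By property 1 and the inequalities of Hoeffding and Bernstein, the following hold in a completed phase except with probability $n^{-2}$: $|\lambda\bar T-1|\le e_s$, and every $\hat R_f$ is within $e_s$ of its mean.

If also $|\hat\rho_f-\rho_f|\le\lambda e_s$, then $|\hat R_f-c\hat\rho_f\bar T-g(f)|\le5e_s$. Lemma C.2(a) then gives $|\hat V(f)-V(f)|\le7e_s=2^{-s}$. There are $O(L)$ phases, so failures of these estimates contribute $O(1)$ to the regret.

Suppose no phase before $s$ has failed. By induction, $\mathcal F_s$ contains an optimal rule and all its members are $8\cdot2^{-s}$-optimal. By Lemma C.2, every rule run in phase $s$ is $30\cdot2^{-s}$-optimal. The conditional regret of that phase, or of any initial part of it, is at most
$$30\cdot2^{-s}\min\{K4^s+K',\,n\}+CGH .$$
Sum over $s$, using $\sum_s2^{-s}\min\{K4^s,n\}\le4\sqrt{Kn}$ and $H\le C\lambda L$. The initial rejections add $O(L)$. □

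### C.3 PROOF OF LEMMA 3.4

By Lemma C.1, it suffices to prove the claims with probability $0.8$ when the recorded arrivals see a stationary system.

Let $\mathcal G_t$ contain everything that has happened up to time $u_t$, including the $S'$-times of earlier jobs but excluding the marks of job $t$. Let $\mathcal G_t^+$ also contain the full service times of all earlier jobs. Let $W_t$ be the total residual work just before arrival $t$, and put
$$U_t=(N_{t+1}-\rho_pI_t)/\lambda .$$

**Step 1: sums of $U_t$.** Work conservation gives
$$D_t:=U_t+W_{t+1}-W_t=\left[\frac{N_{t+1}}\lambda-\int_{u_t}^{u_{t+1}}N(u)\,du\right]+\left[A_tS_t-\frac{\rho_pI_t}\lambda\right].\tag{C.1}$$
Given $\mathcal G_t^+$ and the marks of job $t$, the occupancy until the next arrival is a deterministic function $\nu$ of the elapsed time. For $T\sim\mathrm{Exp}(\lambda)$, $\mathbb E\,\nu(T)=\lambda\,\mathbb E\int_0^T\nu$. So the first bracket has conditional mean zero. The second has mean zero given $\mathcal G_t^+$. Thus the $D_t$ are martingale differences for $\mathcal G^+$.

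By Theorem A.2, $N_t$ is truncated Poisson with mode $j^*=\min\{\lfloor\rho_p\rfloor,k\}$. Beyond distance $\sqrt\lambda$ from $j^*$, successive probabilities decrease with ratio at most $1-1/(3\sqrt\lambda)$. Hence, for $q\ge2$,
$$\|N_t-j^*\|_q\le Cq\sqrt\lambda,\qquad\|N_t\|_q\le Cq\lambda .$$
Given $N_t$, the residual times are i.i.d. with tails at most $e^{-u/2}$. By Theorem A.4, $W_t$ is within $Cq^3\sqrt\lambda$ of a fixed constant in $L^q$.

Also $|D_t|\le N_{t+1}/\lambda+(N_t+1)T_{t+1}+S_t+2$, so $\|D_t\|_q\le Cq^2$. Summing (C.1) over any $h\ge\lambda$ consecutive arrivals and applying Theorem A.4 again gives
$$\Big\|\sum_tU_t\Big\|_q\le Cq^3\sqrt h.\tag{C.2}$$

**Step 2: the mean of a block.** Put $\phi=\mathbb Ef(X)$, $\xi_t=\omega_t-\phi$ and $\theta=(\rho_f-\phi\rho_p)/\lambda\in[-2,2]$. Define
$$\Xi_j=\sum_{t\in\mathcal B'_j}\xi_t,\qquad Y_j=\sum_{t\in\mathcal B_j}U_t,\qquad I'_j=\sum_{t\in\mathcal B'_j}I_t .$$
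Number the arrivals of block $j$ as $0,\dots,2H-1$, so that $Y_j=W_0-W_{2H}+\sum_tD_t$.

Fix $l<H$. The variable $\xi_l$ has mean zero and is independent of $\mathcal G_l^+$. Given $\mathcal G_0$, it is therefore uncorrelated with $W_0$ and with $D_t$ for $t<l$. It is uncorrelated with $D_t$ for $t>l$ by the martingale property. For $t=l$, (C.1) gives
$$\mathbb E[\xi_lD_l\mid\mathcal G_l^+]=I_l\,\mathbb E[\xi_l\chi_lS_l]=\theta I_l .$$

It remains to treat $W_{2H}$. Its conditional mean, given $\mathcal G_l$ and $(X_l,\chi_l,S'_l)$, is a function of the state just after arrival $l$. That state differs on at most one server from the $\mathcal G_l$-measurable state obtained by rejecting job $l$. Given the state, each server's expected residual work lies in $[0,2]$. By Lemma C.1, the two conditional means differ by at most $2n^{-10}$. Since $\mathbb E|\xi_l|\le2$, we get $|\mathbb E[\xi_lW_{2H}\mid\mathcal G_0]|\le4n^{-10}$. Summing over $l$,
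$$\big|\mathbb E[\Xi_jY_j-\theta I'_j\mid\mathcal G_0]\big|\le4Hn^{-10}.\tag{C.3}$$

**Step 3: second moments.** We have $\mathbb E\,\Xi_j^2\le vH$ and $|\Xi_j|\le n^2$. Take $q=4L+2$ and $y=e\|Y_j\|_q$, so that $y\le CL^3\sqrt H$ by (C.2). Then
$$\mathbb E[Y_j^2\mathbf 1\{|Y_j|>y\}]\le y^2e^{-q}\le y^2n^{-4},$$
and hence $\mathbb E[\Xi_j^2Y_j^2]\le y^2(vH+1)$.

The variable $\Xi_jY_j-\theta I'_j$ is $\mathcal G$-measurable at the start of the next block. Subtracting the conditional means in (C.3) leaves martingale differences, so
$$\Big\|\sum_j(\Xi_jY_j-\theta I'_j)\Big\|_2\le CL^3H\sqrt{vJ}.\tag{C.4}$$

By Lemma C.2(a), $\sum_jI'_j$ has mean at least $m/6$. Lemma C.1 gives $|\mathrm{Cov}(I_t,I_{t'})|\le Cn^{-9}$ when $|t-t'|>H$, so its variance is at most $CHm$.

**Step 4: conclusion.** By the inequalities of Markov and Chebyshev, each of the following six bounds holds with probability at least $0.97$:
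$$\sum_jI'_j\ge\frac m{12},\qquad\Big|\sum_tU_t\Big|\le C\sqrt m,\qquad|\bar\omega-\phi|\le C\sqrt{v/m},$$
$$\sum_j|Y_j|\le CJ\sqrt H,\qquad\sum_j|\Xi_j|\le CJ\sqrt{vH},\qquad\Big|\sum_j(\Xi_jY_j-\theta I'_j)\Big|\le CL^3H\sqrt{vJ}.$$
The first two need no lower bound on $p$. They imply (a), because $\tilde\rho-\rho_p=\lambda\sum_tU_t/\sum_tI_t$.

For (b), put $e_1=\phi-\bar\omega$ and $e_2=(\rho_p-\tilde\rho)/\lambda$. The numerator of the second ratio in (3), divided by $\lambda$, equals
$$\sum_j(\Xi_j+He_1)\Big(Y_j+e_2\sum_{t\in\mathcal B_j}I_t\Big).$$
On the six events, each of the three cross terms is at most $CJH\sqrt{vH/m}$ in absolute value. The denominator is at least $JH/6$, and $H\sqrt{vJ}=JH\sqrt{2vH/m}$. The ratio in (3) is therefore within $C\lambda L^3\sqrt{vH/m}$ of $\lambda\theta=\rho_f-\phi\rho_p$. Finally, $|\bar\omega\tilde\rho-\phi\rho_p|\le C\lambda\sqrt{v/m}$. Adding the two estimates proves (b). □

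### C.4 PROOF OF LEMMA 3.5

Write $\hat{\mathbb E}$ for the average over the sampled features. Set $p_0=1/q$. For $i=1,\dots,q-1$, choose $f_i\in\mathcal F_s$ to maximize $\hat{\mathbb E}[f/p_{i-1}]$, and set $p_i=p_{i-1}+f_i/q$. Then $p=p_{q-1}\le1$.

Since $f_i/(qp_{i-1})\le1$, we have $\log(p_i/p_{i-1})\ge f_i/(2qp_{i-1})$. Summing over $i$ gives $\sum_i\hat{\mathbb E}[f_i/p_{i-1}]\le2q\log q$. For every $f\in\mathcal F_s$, each term of this sum is at least $\hat{\mathbb E}[f/p]$. Hence $\hat{\mathbb E}[f/p]\le4\log q$.

There are at most $|\mathcal F|^q$ possible functions $f/p$, each with values in $[0,q]$. Consider one whose mean is at least $1$. By the multiplicative Chernoff bound, its sample average falls below half its mean with probability at most $e^{-2q\ell}$. A union bound shows that this happens for none of them, except with probability $n^{-2}$. On that event, $\mathbb E[f/p]\le\max\{1,8\log q\}=8\log q$ for all $f\in\mathcal F_s$. □
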